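\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\title{The Mann-Whitney U-statistic beyond summable $\alpha$-dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker and Sauli\`ere proved that the Mann-Whitney statistic of two independent stationary sequences is asymptotically normal when their $\alpha$-dependence coefficients are summable. We show that the statistic is equivalent to its linear part as soon as these coefficients are $o(k^{-1/2})$, whatever the dependence between the two samples. The central limit theorem then follows from a projective condition on two scalar sequences. The rate is optimal: for every monotone rate which is not $o(k^{-1/2})$, the central limit theorem can fail although the samples are independent and the linear part is a martingale. We also construct a valid test for dependent samples, find the order of the degenerate part under long-range dependence, and obtain stable limits for two long-range dependent intermittent samples.
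\end{abstract}

\section{Introduction and main result}

Consider two strictly stationary real-valued sequences $\bX=(X_i)_{i\in\mathbb Z}$ and $\bY=(Y_i)_{i\in\mathbb Z}$ on the same probability space. Unless otherwise stated, nothing is assumed about their joint law. Put $H_Y(t)=\Prob(Y_0>t)$, $G_X(t)=\Prob(X_0<t)$ and $\pi=\E(H_Y(X_0))$. The natural estimator of $\pi$ is the Mann-Whitney statistic
$$
U_{n,m}=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m{\bf 1}_{X_i<Y_j}\,.
$$
With $A_i=H_Y(X_i)-\pi$ and $B_j=G_X(Y_j)-\pi$, its Hoeffding decomposition is
\begin{equation}\label{hoef}
U_{n,m}-\pi=L_{n,m}+R_{n,m}\,,\qquad L_{n,m}=\frac1n\sum_{i=1}^nA_i+\frac1m\sum_{j=1}^mB_j\,.
\end{equation}
We call $L_{n,m}$ the linear part and $R_{n,m}$ the degenerate part. When $m=m_n$ we write $U_n,L_n,R_n$. Our purpose is to determine how much dependence is allowed before $R_n$ affects the limit of $\sqrt n(U_n-\pi)$. We use the following coefficients.

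\begin{Definition}
Let $F$ be the distribution function of $X_0$, let $\mathcal F_0=\sigma(X_i,i\le0)$, and for $k\geq 1$ let $a_k(x)=\|\Prob(X_k\le x|\mathcal F_0)-F(x)\|_1$. Set
$$
\alpha_{1,\bX}(k)=\sup_{x\in\mathbb R}a_k(x)\,,\qquad
\tau_\bX(k)=\int\frac{a_k(x-)+a_k(x)}2\,dF(x)\,.
$$
\end{Definition}

Both sequences are non-increasing, and $\tau_\bX(k)\le\alpha_{1,\bX}(k)$. If $F$ is continuous, $\tau_\bX(k)$ is the $\tau$-coefficient of Dedecker and Prieur \cite{DP} between $\mathcal F_0$ and $F(X_k)$. We also extend to pairs the weak form of ergodicity used in \cite{DS}.

\begin{Definition}
The pair $(\bX,\bY)$ is 2-ergodic if $(X_i,Y_i)_{i\in\mathbb Z}$ is stationary and if, for $Z,Z'\in\{X,Y\}$, $k\ge0$ and $f$ bounded and Borel, the almost sure limit of $n^{-1}\sum_{i=1}^nf(Z_i,Z'_{i+k})$ is constant. The sequence $\bX$ is 2-ergodic if $(\bX,\bX)$ is.
\end{Definition}

\begin{Theorem}\label{main}
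Let $\bX$ and $\bY$ be two stationary sequences such that
\begin{equation}\label{rate}
\tau_\bX(k)=o(k^{-1/2})\quad\text{and}\quad\tau_\bY(k)=o(k^{-1/2})\,,
\end{equation}
which holds in particular if $\alpha_{1,\bX}(k)+\alpha_{1,\bY}(k)=o(k^{-1/2})$. Suppose that $n/m_n\to c\in[0,\infty)$.
\begin{enumerate}
\item Whatever the joint law of $\bX$ and $\bY$, $\sqrt nR_n\to0$ in $\mathbb L^1$. Hence $\sqrt n(U_n-\pi)$ converges in distribution if and only if $\sqrt nL_n$ does, and the limits are the same.
\item Suppose in addition that $(\bX,\bY)$ is 2-ergodic and that, with $\mathcal G_0=\sigma(X_i,Y_i,i\le0)$,
\begin{equation}\label{proj}
\sum_{k\ge1}\big(\|\E(A_k|\mathcal G_0)\|_1+\|\E(B_k|\mathcal G_0)\|_1\big)<\infty\,.
\end{equation}
Then $\sqrt n(U_n-\pi)$ converges in distribution to $\mathcal N(0,V)$, where
\begin{equation}\label{V}
V=\Gamma_{AA}+c\,\Gamma_{BB}+2\min(c,1)\,\Gamma_{AB}\,,\qquad\Gamma_{ZZ'}=\sum_{k\in\mathbb Z}\E(Z_0Z'_k)\,.
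\end{equation}
\end{enumerate}
\end{Theorem}

No slower rate can replace \eqref{rate}, even for $\alpha_1$ and for independent samples.

\begin{Theorem}\label{sharp}
Let $(\varepsilon_k)_{k\geq 1}$ be a non-increasing sequence tending to $0$, with $\limsup_k\sqrt k\,\varepsilon_k>0$. There exist two independent stationary sequences $\bX,\bY$ with the same law, jointly ergodic and with uniform marginals on $[0,1]$, such that:
\begin{enumerate}
\item $\alpha_{1,\bX}(k)\le\varepsilon_k$ for all $k\ge1$, and every term of the series \eqref{proj} is zero;
\item for $m_n=n$, $\sqrt nL_n$ converges in distribution to $\mathcal N(0,1/6)$, but $\sqrt n(U_n-\pi)$ does not converge in distribution.
\end{enumerate}
\end{Theorem}

The closest earlier result is Theorem 1.1 of Dedecker and Sauli\`ere \cite{DS}, which improved on a theorem of Serfling \cite{S} for strongly mixing sequences. It gives the conclusion of Item 2 of Theorem \ref{main} when $\bX$ and $\bY$ are independent, each is 2-ergodic, and
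\begin{equation}\label{sum}
\sum_{k\ge1}\big(\alpha_{1,\bX}(k)+\alpha_{1,\bY}(k)\big)<\infty\,.
\end{equation}
This is a special case of Theorem \ref{main}. Indeed, under \eqref{sum} the coefficients are $o(1/k)$. By independence and the monotonicity of $H_Y$ and $G_X$, the series \eqref{proj} is dominated by \eqref{sum}, and $\Gamma_{AB}=0$. Finally the pair is 2-ergodic: the variance of a mixed average tends to $0$ when $f$ is the indicator of a quadrant, and a monotone class argument applies.

It is shown in \cite[Section 3]{DS} that the theorem may fail if \eqref{sum} is weakened and nothing else is assumed. In those examples it is the linear part which fails. Theorems \ref{main} and \ref{sharp} say that this is the only possible obstruction down to the rate $k^{-1/2}$, and that a second obstruction appears exactly there.

Here are two examples. Let first $\bX$ and $\bY$ be independent copies of the stationary Markov chain on $[-1,1]$ with kernel
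$$
Q(x,\cdot)=(1-|x|)\delta_x+|x|\upsilon\,,\qquad\upsilon(dy)=\tfrac12(a+1)|y|^a\,dy\,.
$$
This is the symmetrized chain of Doukhan, Massart and Rio \cite{DMR}; see \cite[Section 3.1]{DDM}. Its invariant density is $a|x|^{a-1}/2$, and its $\beta$-mixing coefficients are of order $k^{-a}$. For an odd function $\varphi$ one has $Q^k\varphi(x)=(1-|x|)^k\varphi(x)$. Since $A_0=-\sgn(X_0)|X_0|^a/2$, the terms of \eqref{proj} are $O(k^{-2a})$. So the central limit theorem holds for every $a>1/2$. On the other hand $\mathrm{Cov}({\bf 1}_{X_0\le0},{\bf 1}_{X_k\le0})$ is of order $k^{-a}$. For $a\le1$, therefore, \eqref{sum} fails and the variance of the empirical process at $0$ is unbounded.

Next, let $X_i=\sum_{k\ge0}c_ke_{i-k}$ and $Y_i=\sum_{k\ge0}c'_ke'_{i-k}$, where the pairs $(e_i,e'_i)$ are iid, centered and square integrable. Suppose that $X_0$ and $Y_0$ have bounded densities and that $|c_k|+|c'_k|=O(k^{-s})$. Let $X_k^*$ be obtained from $X_k$ by resampling $(e_i)_{i\le0}$. Then $\tau_\bX(k)\le\E|F(X_k)-F(X_k^*)|=O(k^{1/2-s})$, so \eqref{rate} holds for $s>1$. In this range $\sqrt nL_n$ is asymptotically normal by Hannan's martingale approximation \cite{H}, because $H_Y$ and $G_X$ are Lipschitz. By Item 1, so is $\sqrt n(U_n-\pi)$. The bound on $\alpha_1$ recalled in \cite{DS} gives \eqref{sum} only for $s>2$.

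\begin{Remark}
Two-sample U-statistics of functionals of absolutely regular processes are studied in \cite{DF,DFGW,DVW}, for broad classes of kernels and under short-range conditions. For one-sample statistics with general kernels, Giraudo \cite{Gi} assumes $\sum k\beta(k)<\infty$. Another approach deduces the result from the convergence of the empirical process, as in \cite{BZ}. We know of no earlier general result giving the negligibility of $\sqrt nR_n$ when the coefficients of both samples are non-summable. Our proof does not expand the second moment of $R_n$. It bounds $R_n$ pathwise by a product of two quantities, each of which depends on one sample only. This is why the joint law plays no role.
\end{Remark}

\section{Testing the stochastic domination from two dependent time series}

To test $H_0:\pi=1/2$ we need an estimator of $V$ which accounts for the cross term in \eqref{V}. We use batch means. Let
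$$
\hat A_i=\frac1m\sum_{j=1}^m{\bf 1}_{X_i<Y_j}-U_n\,,\qquad\hat B_j=\frac1n\sum_{i=1}^n{\bf 1}_{X_i<Y_j}-U_n\,.
$$
For an integer $\ell=\ell_n$, let $J_r=\{(r-1)\ell+1,\dots,r\ell\}$ and
$$
V_n=n\sum_{r\ge1}\Big(\frac1n\sum_{i\in J_r,\,i\le n}\hat A_i+\frac1m\sum_{j\in J_r,\,j\le m}\hat B_j\Big)^2 .
$$

\begin{Proposition}\label{var}
Under the assumptions of Item 2 of Theorem \ref{main}, if $\ell_n\to\infty$ and $\ell_n=O(\sqrt n)$, then $V_n\to V$ in $\mathbb L^1$.
\end{Proposition}

Thus, under $H_0$ and if $V>0$, the statistic $\sqrt{n/V_n}\,(U_n-1/2)$ is asymptotically standard normal.

\begin{Remark}
The test requires no dependence assumption beyond those of the central limit theorem. Proposition 2.1 of \cite{DS}, which concerns another estimator, assumes independent samples and the summability of the stronger coefficients $\alpha_2$.
\end{Remark}

\section{Long range dependence}

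We now give the size of the degenerate part.

\begin{Proposition}\label{order}
Let $\bX$ and $\bY$ be two stationary sequences with an arbitrary joint law, and let $n,m\ge2$.
\begin{enumerate}
\item If $\tau_\bX(k)=O(k^{-a})$ and $\tau_\bY(k)=O(k^{-b})$ with $a,b\in(0,1)$, then $\E|R_{n,m}|=O(n^{-a/2}m^{-b/2})$.
\item If $\tau_\bX$ and $\tau_\bY$ are summable, then $\E|R_{n,m}|=O\big((\log n\log m)^{3/2}/\sqrt{nm}\big)$.
\item For every $a\in(0,1)$ there exist $\kappa>0$ and independent stationary sequences $\bX,\bY$ with the same law such that $\alpha_{1,\bX}(k)\le k^{-a}$ and $\limsup_n\Prob(|R_{n,n}|\ge\kappa n^{-a})>0$.
\end{enumerate}
\end{Proposition}

For $m=n$ and $a=b$, the optimal order is therefore $n^{-a}$. The second moment bound of \cite[Proposition 4.1]{DS}, valid for independent samples, gives $n^{-a/2}$.

This gain allows us to treat two long-range dependent samples, a case which is left aside in \cite[Remark 3.1]{DS}. For $\gamma\in(0,1)$, let $\theta_\gamma$ be the map of Liverani, Saussol and Vaienti \cite{LSV}, equal to $x(1+2^\gamma x^\gamma)$ on $[0,1/2)$ and to $2x-1$ on $[1/2,1]$. Let $\nu_\gamma$ be its absolutely continuous invariant probability. The chain associated with $\theta_\gamma$ is the stationary Markov chain whose first $n$ terms have the law of $(\theta_\gamma^n,\dots,\theta_\gamma)$ under $\nu_\gamma$.

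\begin{Proposition}\label{stable}
Let $\bX$ and $\bY$ be independent chains associated with $\theta_{\gamma_1}$ and $\theta_{\gamma_2}$, where $\gamma_1,\gamma_2\in(1/2,1)$. If $n^{1-\gamma_1}/m_n^{1-\gamma_2}\to c\in[0,\infty)$, then $n^{1-\gamma_1}(U_n-\pi)$ converges in distribution to $S_1+cS_2$, where $S_1$ and $S_2$ are independent non-degenerate stable variables of indices $1/\gamma_1$ and $1/\gamma_2$.
\end{Proposition}

For functions of long-range dependent Gaussian processes, see \cite{DRW}.

\section{Proofs}

The letter $C$ denotes a constant which may change from line to line. In Subsection \ref{sec:key} it is universal.

\subsection{Proof of Theorem \ref{main}}

Let $\mathcal H$ be the class of bounded Borel functions $h$ on $\mathbb R^2$ whose sections $h(x,\cdot)$ and $h(\cdot,y)$ all have total variation at most $1$. Let $h^\circ(x,y)$ be the integral of $h$ against $(\delta_x-\Prob_{X_0})\otimes(\delta_y-\Prob_{Y_0})$. The kernel $h(x,y)={\bf 1}_{x<y}$ is in $\mathcal H$, and for this kernel $nmR_{n,m}=\sum_{i\le n}\sum_{j\le m}h^\circ(X_i,Y_j)$. Define
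\begin{equation}\label{rho}
\rho_\bX(n)=\min_{3/2\le q<2}\ \frac{n^{1-q}}{(2-q)^2}\Big(1+\sum_{k=1}^n\Big(\frac{\tau_\bX(k)}k\Big)^{1/q}\Big)^q .
\end{equation}
All our upper bounds come from the next proposition, which is proved in Subsection \ref{sec:key}.

\begin{Proposition}\label{key}
On an extension of the probability space, there exist non-negative random variables $\Lambda_\bX(n),\Lambda_\bY(m)$ with the following properties. For a universal constant $C$,
$$
\E(\Lambda_\bX(n)^2)\le C\rho_\bX(n)\,,\qquad\E(\Lambda_\bY(m)^2)\le C\rho_\bY(m)\,,
$$
and almost surely, for all $h\in\mathcal H$, $n'\le n$ and $m'\le m$,
$$
\Big|\sum_{i=1}^{n'}\sum_{j=1}^{m'}h^\circ(X_i,Y_j)\Big|\le nm\,\Lambda_\bX(n)\Lambda_\bY(m)\,.
$$
\end{Proposition}

By the Cauchy-Schwarz inequality,
\begin{equation}\label{ER}
\E|R_{n,m}|\le C\sqrt{\rho_\bX(n)\rho_\bY(m)}\,.
\end{equation}
Take $q=7/4$ in \eqref{rho}. Under \eqref{rate} the sum is $o(n^{1/7})$, so
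\begin{equation}\label{rhosmall}
\rho_\bX(n)=o(n^{-1/2})\,,\qquad\rho_\bY(m)=o(m^{-1/2})\,.
\end{equation}
Since $n/m_n$ is bounded, Item 1 follows.

For Item 2 we use the conditional central limit theorem of Dedecker and Merlev\`ede \cite{DM}, under the criterion of Dedecker and Rio \cite{DR}, in the following form. Let $Z_i=z(X_i,Y_i)$ be bounded and centered, with $\sum_{k\geq 1}\|\E(Z_k|\mathcal G_0)\|_1<\infty$. Suppose that for each $k$ the ergodic averages of $Z_iZ_{i+k}$ have a constant limit. Let $S_n^Z=Z_1+\dots+Z_n$, and let $N$ have law $\mathcal N(0,\Gamma_{ZZ})$. Then $((S_n^Z)^2/n)_{n\geq 1}$ is uniformly integrable, and
\begin{equation}\label{cclt}
\big\|\E\big(\varphi(S_n^Z/\sqrt n)\big|\mathcal G_0\big)-\E(\varphi(N))\big\|_1\to0
\end{equation}
for every continuous $\varphi$ such that $\varphi(x)/(1+x^2)$ is bounded.

This applies to every linear combination of $A$ and $B$. With $r=\min(n,m)$, write
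$$
\sqrt nL_n=\frac1{\sqrt n}\sum_{i\le r}\Big(A_i+\frac nmB_i\Big)+\frac1{\sqrt n}\sum_{r<i\le n}A_i+\frac{\sqrt n}m\sum_{r<i\le m}B_i\,.
$$
Since $\E((S_r^B)^2)\le Cr$, we may replace $n/m$ by $c$ in the first sum. At most one of the other two sums is non-empty, and both terms tend to $0$ in $\mathbb L^2$ if $c\in\{0,1\}$. By stationarity and \eqref{cclt} with $\varphi(x)=e^{itx}$, the normalized sums over two consecutive blocks are asymptotically independent and Gaussian. The limiting variance is
$$
(\Gamma_{AA}+2c\Gamma_{AB}+c^2\Gamma_{BB})+c(1-c)\Gamma_{BB}\quad\text{if }c\le1\,,
$$
$$
c^{-1}(\Gamma_{AA}+2c\Gamma_{AB}+c^2\Gamma_{BB})+(1-c^{-1})\Gamma_{AA}\quad\text{if }c>1\,.
$$
Both expressions equal $V$, and Item 1 completes the proof. \qed

\subsection{Proof of Proposition \ref{key}}\label{sec:key}

For a probability $\nu$ on $(0,1)$, let $f_\nu(x)=\nu((0,x])-x$ on $[0,1]$, extended to $\mathbb R$ with period $1$. The function $x+f_\nu(x)$ is non-decreasing. For $q\in[3/2,2)$ and a periodic function $f$, define the seminorm $[f]_q$ by
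$$
[f]_q^q=\int_0^1\!\!\int_0^1\frac{|f(x+s)-f(x)|^q}{s^q}\,dx\,ds\,.
$$
We show that $[f_\nu]_q^q$ is controlled by $\int_0^1|f_\nu|$, and that it controls the degenerate part. Since $[\,\cdot\,]_q$ is an $\mathbb L^q$ norm, martingale inequalities then apply to it.

\begin{Lemma}\label{lemA}
For every probability $\nu$ on $(0,1)$,
$\displaystyle[f_\nu]_q^q\le\frac{C}{2-q}\int_0^1|f_\nu(x)|\,dx$.
\end{Lemma}

\begin{proof}
Convolution with a smooth probability density preserves the periodicity of $f_\nu$ and the monotonicity of $x+f_\nu(x)$, and does not increase $\int_0^1|f_\nu|$. By Fatou's lemma, it is enough to consider a periodic $C^1$ function $f$ with $f'\ge-1$.

For each $s$, write $f=u_s+v_s$ with $v_s=\sgn(f)(|f|-s)_+$. Then $|u_s|=\min(|f|,s)$, and
\begin{equation}\label{A1}
\int_0^1\!\!\int_0^1\frac{|u_s(x+s)-u_s(x)|^q}{s^q}\,dx\,ds\le4\int_0^1\!\!\int_0^1\frac{\min(|f(x)|,s)^q}{s^q}\,ds\,dx\le12\int_0^1|f|\,.
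\end{equation}
For real $y,z$ one has $|y-z|^q\le2\big|\sgn(y)|y|^q-\sgn(z)|z|^q\big|$. Differentiating $\sgn(v_s)|v_s|^q$, we get
$$
|v_s(x+s)-v_s(x)|^q\le4\int_x^{x+s}|f|^{q-1}{\bf 1}_{|f|>s}\,|f'|\,.
$$
Integrating in $x$ and then in $s$ gives
\begin{equation}\label{A2}
\int_0^1\!\!\int_0^1\frac{|v_s(x+s)-v_s(x)|^q}{s^q}\,dx\,ds\le4\int_0^1|f|^{q-1}|f'|\int_0^{|f|}s^{1-q}ds=\frac4{2-q}\int_0^1|f||f'|\,.
\end{equation}
Now $|f'|\le f'+2$, and $\int_0^1|f|f'=0$ by periodicity. Hence $\int_0^1|f||f'|\le2\int_0^1|f|$, and the lemma follows from \eqref{A1} and \eqref{A2}.
\end{proof}

Let $\lambda$ be Lebesgue measure. The next lemma is an inequality of the type of Young \cite{Y}, whose $p$-variation inequality was applied to the Wilcoxon functional by Dudley \cite{Du}. The last step of its proof is a standard argument of real interpolation.

\begin{Lemma}\label{lemB}
Let $h$ be a bounded Borel function on $(0,1)^2$ whose sections have total variation at most $1$. For all probabilities $\nu,\nu'$ on $(0,1)$ and all $q,q'\in[3/2,2)$,
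$$
\Big|\iint h\,d(\nu-\lambda)\,d(\nu'-\lambda)\Big|\le C\Big(\frac{[f_\nu]_q^q}{2-q}\Big)^{1/2}\Big(\frac{[f_{\nu'}]_{q'}^{q'}}{2-q'}\Big)^{1/2}.
$$
\end{Lemma}

\begin{proof}
We view measures on $(0,1)$ as measures on the circle $\mathbb R/\mathbb Z$. For a signed measure $\sigma$ of total mass $0$, let $\|\sigma\|$ be its total variation, and let $|\sigma|_*$ be the supremum of $|\sigma(J)|$ over all arcs $J$. A function $\varphi$ of variation at most $1$ is the difference of two monotone functions whose oscillations add up to at most $1$. Their level sets are intervals, so $|\int\varphi\,d\sigma|\le|\sigma|_*$. Writing $\langle\sigma,\sigma'\rangle=\iint h\,d\sigma\,d\sigma'$, we obtain for two measures of mass $0$
\begin{equation}\label{basic}
|\langle\sigma,\sigma'\rangle|\le\min\big(|\sigma|_*\|\sigma'\|,\ \|\sigma\|\,|\sigma'|_*\big)\,.
\end{equation}
Put $\mu=\nu-\lambda$ and $f=f_\nu$.

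\smallskip
\emph{Step 1: choice of a grid.} Let $\omega(t)^q=\int_0^1|f(x+t)-f(x)|^qdx$. Since $\omega(t)\le\omega(s)+\omega(t-s)$, we have $\omega(t)^q\le4t^{-1}\int_0^t\omega(s)^qds$. Therefore
$$
\sum_{l\ge0}2^{l(q-1)}\omega(2^{-l})^q\le8[f]_q^q\,.
$$
For $z\in[0,1)$, let $\mathcal D_l$ be the partition of the circle into the arcs $(z+j2^{-l},z+(j+1)2^{-l}]$. The average over $z$ of $\sum_{I\in\mathcal D_l}|\mu(I)|^q|I|^{2-q}$ is $2^{l(q-1)}\omega(2^{-l})^q$. So we can fix $z$ such that
\begin{equation}\label{grid}
\sum_{l\ge0}\sum_{I\in\mathcal D_l}|\mu(I)|^q|I|^{2-q}\le8[f]_q^q\,.
\end{equation}

\emph{Step 2: decomposition of $\mu$.} Call an arc $I$ light if $\nu(I)\le2|I|$. Define a measure $\mu_l$ as follows. On a light arc $I\in\mathcal D_l$ it has the constant density $\mu(I)/|I|$. On the other arcs of $\mathcal D_l$ it coincides with $\mu$. Then $\mu_0=0$, and $\mu_l+\lambda$ is a probability. The restriction of $\mu-\mu_l$ to any $I\in\mathcal D_l$ has mass $0$ and total variation at most $4|I|$. An arc cuts at most two elements of $\mathcal D_l$, so
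\begin{equation}\label{approx}
\|\mu_l\|\le2\,,\qquad|\mu-\mu_l|_*\le8\cdot2^{-l}.
\end{equation}

For $I\in\mathcal D_l$, let $\sigma_I$ be the restriction of $\mu_{l+1}-\mu_l$ to $I$, and let $w_I=\|\sigma_I\|$. Then $\sigma_I$ has mass $0$, and $w_I\le8|I|$. Let $I_1,I_2$ be the halves of $I$, and let $b_I=|\mu(I_1)|+|\mu(I_2)|$. If $b_I\le|I|/2$, the arcs $I,I_1,I_2$ are light, and $w_I=|\mu(I_1)-\mu(I_2)|\le b_I$. Otherwise $w_I\le8|I|\le16b_I$. Thus \eqref{grid} gives
\begin{equation}\label{wsum}
\sum_{l\ge0}\sum_{I\in\mathcal D_l}w_I^q|I|^{2-q}\le C[f]_q^q\,.
\end{equation}
For $k,l\ge0$, let
$$
\mathcal D_{k,l}=\{I\in\mathcal D_l:\ 4\cdot2^{-k}|I|<w_I\le8\cdot2^{-k}|I|\}\,,\qquad\sigma_{k,l}=\sum_{I\in\mathcal D_{k,l}}\sigma_I\,.
$$
Then $\mu_{l+1}-\mu_l=\sum_k\sigma_{k,l}$ and $|\sigma_{k,l}|_*\le16\cdot2^{-k-l}$. Moreover
$$
E_k:=\sum_l2^{-k-l}\|\sigma_{k,l}\|\le\sum_l\sum_{I\in\mathcal D_{k,l}}w_I^2\le C2^{-k(2-q)}\sum_l\sum_{I\in\mathcal D_{k,l}}w_I^q|I|^{2-q}.
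$$
Since $\sum_k2^{-k(2-q)}\le C/(2-q)$, the Cauchy-Schwarz inequality and \eqref{wsum} yield
\begin{equation}\label{Ek}
\sum_k\sqrt{E_k}\le C\Big(\frac{[f]_q^q}{2-q}\Big)^{1/2}.
\end{equation}

\emph{Step 3: summation.} Apply Steps 1 and 2 to $\nu'$ and $q'$, and mark the resulting objects with a prime. Fix $k,k'$ and $\theta>0$, and write $t=2^{-k-l}$, $t'=2^{-k'-l'}$. By \eqref{basic},
$$
\sum_{l,l'}|\langle\sigma_{k,l},\sigma'_{k',l'}\rangle|\le16\sum_{l,l':\,t\le\theta t'}t\,\|\sigma'_{k',l'}\|+16\sum_{l,l':\,t>\theta t'}t'\,\|\sigma_{k,l}\|\le32\big(\theta E'_{k'}+\theta^{-1}E_k\big)\,.
$$
The infimum over $\theta$ is $64\sqrt{E_kE'_{k'}}$. Hence, for every $l$,
$$
|\langle\mu_l,\mu'_l\rangle|\le64\sum_k\sqrt{E_k}\,\sum_{k'}\sqrt{E'_{k'}}\,.
$$
By \eqref{basic} and \eqref{approx}, $\langle\mu_l,\mu'_l\rangle\to\langle\mu,\mu'\rangle$. We conclude with \eqref{Ek}.
\end{proof}

We now reduce to uniform marginals. Let $(\eta_i)$ be iid, uniform on $(0,1)$ and independent of $(\bX,\bY)$. Put
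$$
\zeta_i=F(X_i-)+\eta_i\big(F(X_i)-F(X_i-)\big)\,,\qquad\mathcal M_i=\sigma(X_j,\eta_j,j\le i)\,.
$$
Then $\zeta_i$ is uniform and $X_i=F^{-1}(\zeta_i)$ almost surely (see \cite{Ru}). For $k\ge0$, let $\xi_i^{(k)}=f_\nu$, where $\nu$ is a regular conditional law of $\zeta_i$ given $\mathcal M_{i-k}$. In particular $\xi_i^{(0)}=f_{\delta_{\zeta_i}}$.

Let $k\ge1$, $u\in(0,1)$ and $x=F^{-1}(u)$, and write $u=(1-t)F(x-)+tF(x)$ with $t\in[0,1]$. Up to a null set, $\{\zeta_k\le u\}=\{X_k<x\}\cup\{X_k=x,\eta_k\le t\}$. Hence
$$
\|\Prob(\zeta_k\le u|\mathcal M_0)-u\|_1\le(1-t)a_k(x-)+ta_k(x)\,.
$$
Integrating in $u$ gives $\E\int_0^1|\xi_i^{(k)}|\le\tau_\bX(k)$. With the convention $\tau_\bX(0)=1$, Lemma \ref{lemA} implies that
\begin{equation}\label{cond}
\E\big([\xi_i^{(k)}]_q^q\big)\le\frac{C\tau_\bX(k)}{2-q}\qquad\text{for all }k\ge0\,.
\end{equation}
The last lemma uses a dyadic martingale decomposition, in the spirit of Peligrad and Utev \cite{PU} and Wu and Zhao \cite{WZ}.

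\begin{Lemma}\label{lemC}
Let $\Sigma_j=\sum_{i=1}^j\xi_i^{(0)}$. Then
$$
\E\Big(\max_{j\le n}[\Sigma_j]_q^q\Big)\le\frac{Cn}{2-q}\Big(1+\sum_{k=1}^n\Big(\frac{\tau_\bX(k)}k\Big)^{1/q}\Big)^q.
$$
\end{Lemma}

\begin{proof}
Let $k_0=0$ and $k_r=2^{r-1}$ for $r\ge1$. Let $K$ be such that $n/2<k_K\le n$. Then
$$
\xi_i^{(0)}=\sum_{r=0}^{K-1}D_{i,r}+\xi_i^{(k_K)}\,,\qquad D_{i,r}=\xi_i^{(k_r)}-\xi_i^{(k_{r+1})}.
$$
Fix $r<K$, and let $p=k_{r+1}-k_r=\max(k_r,1)$. Fix also $x$ and $s$. When $i$ runs over a residue class modulo $p$, the variables $D_{i,r}(x+s)-D_{i,r}(x)$ are martingale differences for the filtration $(\mathcal M_{i-k_r})$. For martingale differences $d_i$ and $q\in[3/2,2)$, the inequalities of Doob and of von Bahr and Esseen \cite{BE} give $\E\max_j|\sum_{i\le j}d_i|^q\le C\sum_i\E|d_i|^q$. We integrate this bound against $s^{-q}dx\,ds$ and use \eqref{cond}. There are $p$ classes, each with at most $2n/p$ elements in $\{1,\dots,n\}$. So
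$$
\Big\|\max_{j\le n}\Big[\sum_{i=1}^jD_{i,r}\Big]_q\Big\|_q\le Cp\Big(\frac np\cdot\frac{\tau_\bX(k_r)}{2-q}\Big)^{1/q}.
$$
Since $n<2k_K$, the triangle inequality and \eqref{cond} give the same bound, with $r=K$ and $p=k_K$, for the partial sums of $\xi_i^{(k_K)}$. Consequently
$$
\Big\|\max_{j\le n}[\Sigma_j]_q\Big\|_q\le C\Big(\frac n{2-q}\Big)^{1/q}\Big(1+\sum_{r=1}^Kk_r^{1-1/q}\tau_\bX(k_r)^{1/q}\Big)\,.
$$
As $\tau_\bX$ is non-increasing, the term of index $r$ is at most $2\sum_{k_r/2<k\le k_r}(\tau_\bX(k)/k)^{1/q}$.
\end{proof}

To finish the proof of Proposition \ref{key}, take $q$ attaining the minimum in \eqref{rho}. With the constant $C$ of Lemma \ref{lemB}, set
$$
\Lambda_\bX(n)^2=\frac C{(2-q)n^q}\max_{j\le n}[\Sigma_j]_q^q\,,
$$
and define $\Lambda_\bY(m)$ in the same way from $\bY$. Lemma \ref{lemC} gives the moment bounds. Let $\nu$ be the empirical measure of $\zeta_1,\dots,\zeta_{n'}$. Then $f_\nu=\Sigma_{n'}/n'$, and since $n'\le n$ and $q<2$,
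$$
n'\Big(\frac{C[f_\nu]_q^q}{2-q}\Big)^{1/2}\le n\Lambda_\bX(n)\,.
$$
The same holds for $\bY$. Composing $h\in\mathcal H$ with the two quantile functions does not increase the variation of its sections, so Lemma \ref{lemB} gives the pathwise bound. \qed

\subsection{Proof of Theorem \ref{sharp}}\label{sec:dice}

We use the classical non-transitive dice of the $3\times3$ magic square,
$$
\mathsf D_0=\{1,3,8\}\,,\qquad\mathsf D_1=\{0,5,7\}\,,\qquad\mathsf D_2=\{2,4,6\}\,.
$$
They partition $\{0,\dots,8\}$, each has mean $4$, and each beats the next one, cyclically, with probability $5/9$. So for independent throws $x$ of $\mathsf D_u$ and $y$ of $\mathsf D_v$ we have $\E(\sgn(y-x))=w(u,v)/9$, where $w(u,u)=0$ and $|w(u,v)|=1$ for $u\ne v$. Some digits of $X_i$ in base $9$ will be thrown with a die which is rarely changed. The choice of the die affects comparisons, but not means.

\smallskip
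\emph{Step 1: construction.} In Steps 1 and 2 we only assume that $\varepsilon_k$ decreases to $0$ and that $k\varepsilon_k\to\infty$ along an infinite set $\mathcal K$. Let $N_0=1$ and $d_0=0$. Choose $N_1<N_2<\cdots$ in $\mathcal K$, and define integers $d_l$ by $9^{1-d_l}\le\varepsilon_{N_l}<9^{2-d_l}$. If $N_l$ grows fast enough, then for all $l\geq 1$
\begin{equation}\label{lac}
d_l>d_{l-1}\quad\text{and}\quad lN_{l-1}^2\le9^{d_l}\le\frac{N_l}{lN_{l-1}}\,.
\end{equation}
Let $T_{j,l}$ be uniform on $[0,1]$ and $\chi_{j,l}$ be uniform on $\{0,1,2\}$, all independent ($j\in\mathbb Z$, $l\ge1$). Define the label $u_{i,l}=\chi_{j,l}$, where $j$ minimizes $T_{j,l}$ over the window $i-N_l<j\le i$. Using further independent random variables, one for each pair $(i,d)$, draw a digit $x_{i,d}$ uniformly in $\mathsf D_{u_{i,l}}$ if $d=d_l$, and uniformly in $\{0,\dots,8\}$ if $d$ is none of the $d_l$. Set
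$$
X_i=\sum_{d\ge1}x_{i,d}9^{-d}.
$$
Let $\bY$ be an independent copy of $\bX$, with labels $v_{j,l}$.

The pair is a causal function of an iid sequence, so it is stationary and ergodic. The digits of $X_i$ are independent and uniform, so $X_i$ is uniform, $\pi=1/2$, $A_i=1/2-X_i$ and $B_i=Y_i-1/2$. Given all the labels and the earlier throws, each digit has mean $4$. Hence all the terms of \eqref{proj} vanish. By the central limit theorem for stationary ergodic martingale differences, $\sqrt nL_{n,n}$ converges in distribution to $\mathcal N(0,1/6)$.

Let $k\ge1$, and let $l$ be the first index with $N_l>k$. The first $d_l-1$ digits of $X_k$ are independent of $\mathcal F_0$. So $\Prob(X_k\le x|\mathcal F_0)=x$ whenever $x\in[0,1]$ is a multiple of $9^{1-d_l}$. By monotonicity in $x$,
$$
\alpha_{1,\bX}(k)\le9^{1-d_l}\le\varepsilon_{N_l}\le\varepsilon_k\,.
$$

\emph{Step 2: the degenerate part.} Let $l\to\infty$, with $m=n=n(l)\le N_l$. Write $d=d_l$, $M=N_{l-1}$ and $p=9^{1-d}$. Let $X_i^-$ be the midpoint of the interval of length $p$ determined by the first $d-1$ digits of $X_i$. Let $X_i^+$ be the truncation of $X_i$ to its first $d_{l+1}-1$ digits. Define $Y_j^-,Y_j^+$ likewise. Outside an event of probability at most $n^29^{1-d_{l+1}}\le9/(l+1)$, we have $X_i^+\ne Y_j^+$ for all $i,j\le n$, and then
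$$
U_n-\frac12=\frac1{2n^2}\sum_{i,j=1}^n\sgn(Y_j^--X_i^-)+\frac1{2n^2}\sum_{i,j=1}^nZ_{ij}\,,\qquad Z_{ij}={\bf 1}_{X_i^-=Y_j^-}\sgn(Y_j^+-X_i^+)\,.
$$

The linear part of the first term is $L^-=n^{-1}\sum_{i\le n}(Y_i^--X_i^-)$. The variables $X_i^-$ and $X_{i'}^-$ are independent for $|i-i'|\ge M$. So two summands of its degenerate part are orthogonal unless $|i-i'|<M$ and $|j-j'|<M$, and this degenerate part is $O(M/n)$ in $\mathbb L^2$. Also $\|L_n-L^-\|_2=O(p/\sqrt n)$, because the $X_i-X_i^-$ are martingale differences bounded by $p$.

For the second term, we condition on $\mathcal E=\sigma(u_{i,l},v_{i,l},i\in\mathbb Z)$, which is independent of $(X_i^-,Y_i^-)_{i\in\mathbb Z}$. A tie at digit $d$ contributes $0$ by symmetry, so
$$
\E(Z_{ij}|\mathcal E)=9^{-d}w(u_{i,l},v_{j,l})\,.
$$
Consider the conditional covariance of $Z_{ij}$ and $Z_{i'j'}$. It is zero if both gaps $|i-i'|$ and $|j-j'|$ are at least $M$. If one gap is at least $M$, then $\Prob(X_i^-=Y_j^-,X_{i'}^-=Y_{j'}^-)=p^2$, and the covariance is at most $2p^2$. In all cases it is at most $1$. The conditional variance of the second term is thus $O(p^2M/n+M^2/n^2)$. Altogether,
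\begin{equation}\label{exp}
R_n=\frac{9^{-d}}2W+O_\Prob\Big(\frac Mn+p\sqrt{\frac Mn}\Big)\,,\qquad W=\frac1{n^2}\sum_{i,j=1}^nw(u_{i,l},v_{j,l})\,.
\end{equation}
Here $|W|\le1$, and $W$ is independent of $L^-$.

Take $n=n_l=\lfloor N_l/2\rfloor$. By \eqref{lac}, the error term in \eqref{exp} is $o_\Prob(9^{-d})$. The label $u_{i,l}$ is the same for all $1\le i\le n$ if the minimum of $T_{\cdot,l}$ over the union of the $n$ windows lies in their intersection. This has probability $(N_l-n+1)/(N_l+n-1)\ge1/3$. If it happens for both samples, the two labels differ with probability $2/3$. So, for $n=n_l$,
\begin{equation}\label{low}
R_n=\frac{9^{-d}}2\big(W+o_\Prob(1)\big)\,,\qquad\Prob(|W|=1)\ge\frac2{27}\,,\qquad\frac{\varepsilon_{N_l}}{81}<9^{-d}\le\frac{\varepsilon_{N_l}}9\,.
\end{equation}

\emph{Step 3: conclusion.} Replacing $\varepsilon_k$ by $\min(\varepsilon_k,k^{-1/2})$, we may choose $\mathcal K$ so that $\sqrt k\,\varepsilon_k$ is bounded away from $0$ and $\infty$ on $\mathcal K$.

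Along $n=9^{d_l}$, \eqref{lac} and \eqref{exp} show that $\sqrt nR_n\to0$ in probability. Along this subsequence, $\sqrt n(U_n-1/2)$ therefore converges to $\mathcal N(0,1/6)$.

Along $n=n_l$, \eqref{low} gives
$$
\sqrt n(U_n-1/2)=\sqrt nL^-+\kappa_lW+o_\Prob(1)\,,
$$
where $\kappa_l$ is bounded away from $0$ and $\infty$. The first two terms on the right are independent, and $\sqrt nL^-$ converges to $\mathcal N(0,1/6)$. Along a further subsequence, $\kappa_lW$ converges in law to a bounded variable which is not almost surely $0$. The corresponding limit of $\sqrt n(U_n-1/2)$ has a second moment larger than $1/6$. Hence there are two different limit laws. \qed

\subsection{Proof of Proposition \ref{var}}

\emph{Step 1.} Let $V_n^*$ be defined as $V_n$, with $A_i,B_j$ in place of $\hat A_i,\hat B_j$. Let $Z$ be one of $A$, $B$, $A+B$, and put $Q_r=\ell^{-1}(\sum_{i\in J_r}Z_i)^2$. Let $Q'_r$ be the conditional expectation of $Q_r$ given $(X_i,Y_i)_{i\le(r-1)\ell}$. By \eqref{cclt} with $\varphi(x)=x^2$, $\|Q'_r-\Gamma_{ZZ}\|_1\to0$ as $\ell\to\infty$, uniformly in $r$. The $Q_r$ are uniformly integrable in $(r,\ell)$. Truncating them and using the orthogonality of martingale differences, we get $K^{-1}\sum_{r\le K}(Q_r-Q'_r)\to0$ in $\mathbb L^1$ as $K\to\infty$, uniformly in $\ell$. Hence
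$$
\frac1K\sum_{r=1}^KQ_r\to\Gamma_{ZZ}\quad\text{in }\mathbb L^1\text{ as }K,\ell\to\infty\,.
$$
By polarization, the same holds for the products of the block sums of $A$ and $B$, with limit $\Gamma_{AB}$.

Expand the square in $V_n^*$. The incomplete blocks contribute $O(\ell/n)$ in $\mathbb L^1$. The three remaining sums converge in $\mathbb L^1$ to $\Gamma_{AA}$, $c\,\Gamma_{BB}$ and $2\min(c,1)\Gamma_{AB}$. So $V_n^*\to V$ in $\mathbb L^1$.

\smallskip
\emph{Step 2.} Let $\Delta_X$ be the uniform distance between $F$ and the empirical distribution function of $X_1,\dots,X_n$. Define $\Delta_Y$ likewise from $Y_1,\dots,Y_m$. Apply Proposition \ref{key} to the pair $(\bX,\bX)$ and the kernels ${\bf 1}_{x\le t}{\bf 1}_{y\le t}$, $t\in\mathbb R$. This gives $\E(\Delta_X^2)\le C\rho_\bX(n)$, and similarly $\E(\Delta_Y^2)\le C\rho_\bY(m)$.

We have $|U_n-\pi|\le\Delta_X+\Delta_Y$, so $|\hat A_i-A_i|$ and $|\hat B_j-B_j|$ are at most $2(\Delta_X+\Delta_Y)$. By the triangle inequality for the Euclidean norm,
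$$
\big|\sqrt{V_n}-\sqrt{V_n^*}\big|\le2(\Delta_X+\Delta_Y)\sqrt\ell\,\big(1+\sqrt{n/m}\big)\,.
$$
The right-hand side tends to $0$ in $\mathbb L^2$, by \eqref{rhosmall} and since $\ell=O(\sqrt n)$. Together with Step 1, this proves the result. \qed

\subsection{Proof of Propositions \ref{order} and \ref{stable}}

Suppose that $\tau_\bX(k)=O(k^{-a})$ with $a\in(0,1)$. Fix $q\in[3/2,2)$ with $q>1+a$. The sum in \eqref{rho} is $O(n^{1-(1+a)/q})$, so $\rho_\bX(n)=O(n^{-a})$.

Suppose that $\tau_\bX$ is summable. By H\"older's inequality, the $q$-th power of the sum in \eqref{rho} is $O(\log n)$, uniformly in $q$. The choice $q=2-1/\log n$, for $n\ge8$, gives $\rho_\bX(n)=O((\log n)^3/n)$.

Items 1 and 2 of Proposition \ref{order} now follow from \eqref{ER}. Item 3 is \eqref{low} with $\varepsilon_k=k^{-a}$.

We turn to Proposition \ref{stable}. By \cite{DGM}, the chain associated with $\theta_\gamma$ satisfies $\alpha_1(k)=O(k^{-(1-\gamma)/\gamma})$. Item 1 of Proposition \ref{order} then gives
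$$
\E|R_n|\le C\big(n^{-(1-\gamma_1)/\gamma_1}+m^{-(1-\gamma_2)/\gamma_2}\big)=o\big(n^{-(1-\gamma_1)}\big)\,.
$$
For the linear part we use Theorem 1.3 of Gou\"ezel \cite{Go}: if $\gamma\in(1/2,1)$ and $\varphi$ is H\"older with $\varphi(0)\ne\nu_\gamma(\varphi)$, then $n^{-\gamma}\sum_{i=1}^n(\varphi\circ\theta_\gamma^i-\nu_\gamma(\varphi))$ converges to a non-degenerate stable law of index $1/\gamma$. The density of $\nu_\gamma$ lies between two positive multiples of $x^{-\gamma}$ (see \cite{DDT}). So $H_Y$ and $G_X$ are H\"older, and $G_X(0)=0<\pi<1=H_Y(0)$. Thus $n^{-\gamma_1}\sum_{i\le n}A_i$ and $m^{-\gamma_2}\sum_{j\le m}B_j$ converge to stable variables $S_1$ and $S_2$. These two sums are independent, and \eqref{hoef} gives the result. \qed

\section{Other related results}

\subsection{The case of two adjacent samples}

Suppose that the second sample is observed after the first one, and let
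$$
U'_n=\frac1{nm}\sum_{i=1}^n\sum_{j=n+1}^{n+m}{\bf 1}_{X_i<Y_j}\,.
$$

\begin{Theorem}\label{adj}
Under the assumptions of Item 2 of Theorem \ref{main}, $\sqrt n(U'_n-\pi)$ converges in distribution to $\mathcal N(0,\Gamma_{AA}+c\,\Gamma_{BB})$.
\end{Theorem}

\begin{proof}
The bound \eqref{ER} does not depend on the joint law, so it applies to $\bX$ and $(Y_{n+j})_{j\in\mathbb Z}$. The degenerate part is therefore negligible. The two sums in the linear part run over consecutive blocks. By \eqref{cclt}, they are asymptotically independent and Gaussian.
\end{proof}

If $Y_i=g(X_i)$ with $g$ monotone, the assumptions on the sequences hold as soon as $\bX$ is 2-ergodic and $\sum_k\alpha_{1,\bX}(k)<\infty$. In this situation, Theorem 5.1 of \cite{DS} requires the summability of the stronger coefficients $\beta_2$.

\subsection{Other kernels, uniform and almost sure bounds}

Proposition \ref{key} covers every kernel whose sections have uniformly bounded variation. The proof of Theorem \ref{main} therefore applies without change to such kernels, with $\pi$, $A_i$ and $B_j$ replaced by the mean and the first order projections of $h$. The possibility of treating these kernels is suggested in \cite[Remark 1.1]{DS}. The choice $\bY=\bX$ is allowed, so one-sample V-statistics are included.

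The proposition also controls the change-point process studied in \cite{DFGW}. If $h\in\mathcal H$ and $\tau_\bX(k)=o(k^{-1/2})$, then, writing the inner sum as a difference of two sums starting at $j=1$,
$$
\E\Big(\max_{1\le k<n}\Big|\sum_{i=1}^k\sum_{j=k+1}^nh^\circ(X_i,X_j)\Big|\Big)\le Cn^2\rho_\bX(n)=o(n^{3/2})\,.
$$

Finally, suppose that $\tau_\bX(k)+\tau_\bY(k)=O(k^{-a})$ for some $a>1/2$. Then $\sum_r2^{r/2}\E(\Lambda_\bX(2^r)^2)<\infty$, so $\Lambda_\bX(2^r)=o(2^{-r/4})$ almost surely, and likewise for $\bY$. For $2^{r-1}<n\le2^r$ and $2^{s-1}<m\le2^s$, Proposition \ref{key} gives $|R_{n,m}|\le4\Lambda_\bX(2^r)\Lambda_\bY(2^s)$. In this case the convergence in Item 1 of Theorem \ref{main} also holds almost surely.

\end{document}
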